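# Least Informative Distributions in Mixed Contamination, Total Variation, Lévy and Prokhorov Neighborhoods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize Fisher information for location over a four-parameter family of neighborhoods of a model density $g$. The family contains the contamination, total variation, Kolmogorov, Lévy and Prokhorov neighborhoods. Assume that the total variation or Kolmogorov radius is positive, and that the radii do not allow all mass to escape to infinity. For every $g$, we characterize the least informative density and show that no exponential tilt of it has more valleys than the same tilt of $g$. For continuous $g$, it is assembled from shifted multiples of $g$ and squared hyperbolic, linear or trigonometric arcs. If $g$ is positive and $C^2$, and $(\sqrt g)''/\sqrt g$ has $n$ intervals of monotonicity, there are at most $5n+1$ arcs. There are at most $n+1$ if, in addition, $g$ is unimodal or the neighborhood allows no horizontal displacement. The known $\cosh^2$ envelope for pure contamination is recovered as a limit.

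## 1. Introduction

Suppose a sample is drawn from $F(x-\theta)$, where $F$ is known only to lie in a convex neighborhood $\mathcal P$ of a model distribution $G$ with density $g$. Under the usual conditions, an M-estimate of $\theta$ with estimating function $\psi$ has asymptotic variance
$$V(\psi,F)=\int\psi^2\,dF\Big/\Big(\int\psi'\,dF\Big)^2 .$$
Huber (1964, 1981) reduced the minimax choice of $\psi$ to finding the *least informative* member of $\mathcal P$, the one which minimizes
$$I(F)=\int (f'/f)^2f=4\int\big((\sqrt f)'\big)^2 .$$
Here $I(F)=\infty$ unless $F$ has a density $f$ with $\sqrt f$ in the Sobolev space $H^1(\mathbb R)$.

Huber solved this problem for $\varepsilon$-contamination of a log-concave density. Log-concavity was removed, under regularity conditions, by Collins and Wiens (1985) and in the paper [S] which is our starting point. The theorem of [S] gives the solution as $(1-\varepsilon)h_k$, where $h_k$ is the lower envelope of the functions $b\cosh^2[k(x-a)/2]$ that lie above $g$.

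Kolmogorov neighborhoods were treated by Huber (1964) and Sacks and Ylvisaker (1972) for the normal model, and by Wiens (1986) for classes of symmetric models. Collins and Wiens (1989) treated Lévy neighborhoods of symmetric models. We extend the theorem of [S] to a family containing all of these neighborhoods, without assuming symmetry or unimodality.

Let $0\le\varepsilon<1$ and $\eta,\kappa,\delta\ge0$, and put
$$L(x)=G(x-\delta)-\kappa,\qquad U(x)=G(x+\delta)+\kappa .$$
Let $\mathcal P$ consist of the distributions $F$ for which some distribution $Q$ satisfies
$$L(x)\le Q(x)\le U(x)\ \text{ for all }x,\qquad F(A)\ge(1-\varepsilon)Q(A)-\eta\ \text{ for all Borel }A .$$
The classical neighborhoods are the following special cases.

| Neighborhood | Parameters allowed to be nonzero |
|---|---|
| Contamination | $\varepsilon$ |
| Total variation | $\eta$ |
| Kolmogorov | $\kappa$ |
| Lévy | $\kappa,\delta$ |
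| Prokhorov | $\eta,\delta$ |

In the last case, $F\in\mathcal P$ means that $F$ and $G$ have a coupling with $P(|X-Y|>\delta)\le\eta$. This is the Prokhorov condition, by Strassen (1965). The combination of $\varepsilon$ and $\eta$ was used for testing by Rieder (1977).

Call a function $h$ *regular* if it is positive on $\mathbb R$ and $\psi_h=-h'/h$ is locally Lipschitz. For such $h$ define, almost everywhere,
$$J_h=2\psi_h'-\psi_h^2=-4(\sqrt h)''/\sqrt h .$$
We say that $h$ is an *arc of level $c$* on an interval if $J_h=c$ there. On a bounded interval $(a,b)$ this means
$$h(x)=\left[\frac{\sqrt{h(a)}\,S(b-x)+\sqrt{h(b)}\,S(x-a)}{S(b-a)}\right]^2,$$
where $S(t)$ is $\sinh(\sqrt{-c}\,t/2)$, $t$, or $\sin(\sqrt c\,t/2)$ according as $c<0$, $c=0$, or $c>0$. An integrable arc on a half-line is an exponential. For $k,m>0$ set
$$h_{k,m}(x)=\inf\{h(x):\ h\text{ regular},\ J_h\ge-k^2\text{ a.e.},\ J_h\ge m^2\text{ a.e. on }\{h<g\}\}.$$

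Finally, let $\nu(p)$ be the *number of valleys* of a function $p$. This is the supremum of those $N$ for which there are points $x_1<y_1<z_1<x_2<\dots<z_N$ with $p(y_i)<\min\{p(x_i),p(z_i)\}$. Thus $\nu(p)=0$ means that $p$ is unimodal.

**THEOREM.** *Let $g$ be any probability density and put $\gamma=(1-\varepsilon)g$. Assume $\eta+\kappa>0$ and $\eta<(1-\varepsilon)(1-2\kappa)$.*

*(i) $\mathcal P$ has a unique least informative distribution $F$, and $0<I(F)<\infty$. Its density is the only regular probability density $f$ with the following property. There are $k,m>0$ and a distribution $Q$ with density $q$ and $L\le Q\le U$ such that, with $s=(1-\varepsilon)q$:*

- *(A) Almost everywhere, $-k^2\le J_f\le m^2$, with $J_f=-k^2$ on $\{f>s\}$ and $J_f=m^2$ on $\{f<s\}$. Also $\int(s-f)_+=\eta$.*
- *(B) Up to null sets, $J_f$ is nondecreasing on each open interval where $Q>L$, and nonincreasing on each open interval where $Q<U$.*

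*Moreover $|\psi_f|\le k$, and $V(\psi_f,F_1)\le1/I(F)$ for every absolutely continuous $F_1\in\mathcal P$.*

*(ii) If $\kappa+\delta>0$, there is a closed set $C$ such that $f$ is an arc on each component of $\mathbb R\setminus C$, and $f(x)$ equals $\gamma(x-\delta)$ or $\gamma(x+\delta)$ for almost every $x\in C$. If $\kappa=\delta=0$ and $g$ is continuous, the same holds with $C=\{f=\gamma\}$, and $f=(1-\varepsilon)h_{k,m}$.*

*(iii) For every real $\tau$, $\ \nu(e^{\tau x}f)\le\nu(e^{\tau x}g)$.*

*(iv) Suppose $g$ is positive and $C^2$, and $\mathbb R$ can be divided into $n$ intervals on each of which $J_g$ is monotone. Then $f$ consists of at most $5n+1$ arcs, and on each remaining interval it coincides with $\gamma(\cdot-\delta)$ or with $\gamma(\cdot+\delta)$. If $\delta=0$ or $g$ is unimodal, at most $n+1$ arcs are needed.*

The bounds in (iv) do not depend on the radii. The Cauchy model has $J_g=(4-8x^2)/(1+x^2)^2$ and $n=4$, so five arcs suffice in all these neighborhoods. The normal model has $n=2$ and attains the bound $n+1$ when $\kappa=\delta=0$: both tails are arcs because $\psi_f$ is bounded, and $\{f<\gamma\}$ supplies a third. We do not know whether $n+1$ arcs suffice for multimodal $g$ when $\delta>0$.

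The arcs are those of the splines of Huber (1974). For Kolmogorov neighborhoods, conditions of type (B), and the picture of $J_f$ as $J_g$ with its extrema flattened, go back to Wiens (1986). Condition (B) and part (iii) also have analogues for the taut string; see Davies and Kovac (2004).

The hypothesis in (iv) concerns $J_g$, whereas that of [S] concerns $\psi_g'$. Piecewise monotonicity of $\psi_g'$ does not give the finiteness asserted in part (i) of [S]. To see this, take $g=A\,e^{-\rho}\cosh^2x$ with $\rho=(|x|-3)_+^4+\rho_0$. Here $\rho_0\ge0$ is smooth, is supported in $[1,2]$, and vanishes there exactly on a Cantor set. If $\rho_0'''$ is small, then $\psi_g''$ has the sign of $x$. Every majorant $b\cosh^2(x-a)$ of $g$ dominates $A\cosh^2x$ at $\pm3$, and hence between these points. So the contact set for $k=2$ meets $[-3,3]$ in $\{\rho=0\}$, which has infinitely many components.

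The envelope formula of [S] is a boundary case of the theorem.

**COROLLARY 1.** *Let $\eta=\kappa=0$, and suppose that $\mathcal P$ contains a positive density with finite information. (This holds if $\varepsilon>0$ and $g$ is continuous and monotone near $\pm\infty$.) Then the least informative density $f$ is unique, it is the locally uniform limit of the least informative densities as $\eta\downarrow0$, and (iii) and (iv) remain valid. If also $\delta=0$, $\varepsilon>0$ and $g$ is continuous, then $f=(1-\varepsilon)h_k$ for some $k>0$.*

For symmetric $X$, the information for scale at unit scale is the information for location of $\log|X|$. Substituting $x=e^y$ in the theorem therefore gives the next result.

**COROLLARY 2.** *Let $g$ be symmetric and continuous, and let $\tilde G$ be the law of $\log|X|$ under $G$. Consider the symmetric distributions under which the law of $\log|X|$ lies in the neighborhood $\mathcal P$ of $\tilde G$, with parameters as in the theorem. Exactly one is least informative for scale. Its density satisfies $f(x)=(1-\varepsilon)e^{\pm\delta}g(e^{\pm\delta}x)$ almost everywhere on a relatively closed subset of $(0,\infty)$. On each complementary interval, $xf(x)$ is the square of $Ax^\lambda+Bx^{-\lambda}$, of $A+B\log x$, or of $A\cos(\lambda\log x+B)$.*

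## 2. Proof

**The Differential Equation:** For regular $h$ and $p$, differentiation gives, almost everywhere,
$$2\psi_h'=J_h+\psi_h^2,\qquad (h\psi_h^2)'=-J_hh', \tag{1}$$
and Sturm's identity
$$2W'=\sqrt{hp}\,(J_p-J_h),\qquad\text{where } W=W[h,p]=\sqrt{hp}\,(\psi_p-\psi_h). \tag{2}$$
The function $W$ has the sign of $(h/p)'$. We use two consequences of (1).

(D1) On an interval where $J_h$ is monotone, $d(2h\psi_h')=h\,dJ_h$. So $h\psi_h'$ is monotone in the same direction.

(D2) If $J_h\ge-\lambda^2$ on a right half-line, with $\lambda\ge0$, then $\psi_h\le\lambda$ there. Otherwise $2\psi_h'\ge\psi_h^2-\lambda^2$ would make $\psi_h$ blow up at a finite point. On a left half-line the conclusion is $\psi_h\ge-\lambda$.

**The Neighborhood as a Convex Body:** Let $K$ be the set of $p\in L^1$ with $\int p=1$ for which there is $q\in L^1$ satisfying
$$\int q=1,\qquad L(x)\le Q(x):=\int_{-\infty}^xq\le U(x),\qquad \int((1-\varepsilon)q-p)_+\le\eta .$$
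Both $p$ and $q$ may change sign, and $K$ is convex. We claim that *a probability density $p$ belongs to $K$ if and only if its distribution belongs to $\mathcal P$, and that $q$ may then be taken nonnegative.*

If $p\ge0$ is in $K$, replace $Q$ by $\min\{1,\sup_{y\le x}Q(y)\}$. This is an absolutely continuous distribution function between $L$ and $U$. Its derivative is $0$ or $q$ almost everywhere, so the last constraint persists.

Conversely, let $F\in\mathcal P$ have density $p$, and let $Q$ be as in the definition of $\mathcal P$. For later use we allow $Q$ to have mass at $\pm\infty$. Let $Q_1$ be the minimum of the measures $Q$ and $F/(1-\varepsilon)$. Its mass is at least $1-\eta/(1-\varepsilon)$. Put
$$R(x)=\sup_{y\le x}\,(L(y)-Q_1(y))_+ .$$
Then $R$ is nondecreasing and absolutely continuous, it vanishes at $-\infty$, and $L\le Q_1+R\le Q\le U$. If $\kappa=0$, then $Q_1+R$ has mass one. If $\kappa>0$, add the missing mass with a density supported where $U\ge1$. The resulting probability density dominates the density of $Q_1$, and it shows that $p\in K$.

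Next, $K$ contains every $p$ with $\int p=1$ that is close enough to $g$ in $L^1$. If $\eta>0$, take $q=g$. If $\kappa>0$, take $q=g+(p-g)/(1-\varepsilon)$. In particular, convolving $g$ with a narrow normal density gives a positive density $p_1$ in $\mathcal P$ with finite information.

**Existence and Uniqueness:** Following Huber, we first allow mass at infinity. Define $\bar{\mathcal P}$ like $\mathcal P$, but with $F$ and $Q$ on $[-\infty,\infty]$, and compute $I(F)$ from the restriction of $F$ to $\mathbb R$.

The admissible pairs $(F,Q)$ form a convex, weakly compact set. Indeed, $L$ and $U$ are continuous, and the second constraint can be tested on continuous functions with values in $[0,1]$. Along a minimizing sequence the square roots of the densities are bounded in $H^1$, so a subsequence converges weakly and locally uniformly. Hence there is a minimizer $F$, with density $f=u^2$ on $\mathbb R$. It satisfies $\int f\ge(1-\varepsilon)(1-2\kappa)-\eta>0$.

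Let $p$ be the density of any member of $\bar{\mathcal P}$ with finite information, and let $f_t=(1-t)f+tp$. Then
$$(1-t)I(f)+tI(p)-I(f_t)=t(1-t)\int_{fp>0}(\psi_f-\psi_p)^2\,\frac{fp}{f_t}.$$
Since $I(f_t)\ge I(f)$, Fatou's lemma yields
$$\int_{fp>0}(\psi_f-\psi_p)^2p\le I(p)-I(f). \tag{3}$$
With $p=p_1$, this shows that $\psi_f$ is integrable on bounded subsets of $\{f>0\}$. So $\log f$ cannot tend to $-\infty$ at a finite point, and $f>0$ everywhere. For compactly supported $\zeta\in H^1$ we may therefore define
$$\Lambda(\zeta)=\frac d{dt}I(f+t\zeta)\Big|_{t=0}=4\int u'(\zeta/u)' .$$

Suppose $F$ has mass at $+\infty$. If $\kappa>0$, choose $x_0$ with $U(x_0)\ge1$. If $\kappa=0$, then $Q$ has no mass at infinity, and we take $x_0=0$. Move a fraction $t$ of the mass at $+\infty$, for both $F$ and $Q$, to a common density supported in $(x_0,\infty)$. All constraints are preserved. Hence $\Lambda(u\theta)=4\int u'\theta'\ge0$ for every test function $\theta\ge0$ on $(x_0,\infty)$. Thus $u$ is positive and concave on a half-line, which contradicts $u\in L^2$.

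The same argument applies at $-\infty$. So $F\in\mathcal P$, by the preceding subsection. Any other minimizer is also a positive probability density, and by (3) it equals $f$.

**Necessity of (A) and (B):** Let $\mathcal T$ be the space of compactly supported $\zeta\in H^1$ with $\int\zeta=0$. It is $L^1$-dense among the functions of integral zero. If $\zeta\in\mathcal T$ and $f+\zeta\in K$, then $f+t\zeta$ is a positive member of $K$ for small $t>0$, so $\Lambda(\zeta)\ge0$.

These $\zeta$ include a nonempty $L^1$-open subset of $\mathcal T$. Therefore $\Lambda$ is $L^1$-bounded on $\mathcal T$, and hence on all compactly supported $H^1$ functions. So $\Lambda(\zeta)=\int J\zeta$ for some $J\in L^\infty$. Taking $\zeta=u\theta$ gives $-4u''=Ju$. Thus $f$ is regular, $J=J_f$, and $\int Jf=I(f)>0$. The interior of $K$ in the hyperplane $\int p=1$ is dense in $K$, so we obtain Huber's variational condition in the form
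$$\int Jp\ge\int Jf\qquad(p\in K). \tag{4}$$

The essential supremum of $J$ is positive; call it $m^2$. The essential infimum is negative, since $u$ is not concave; call it $-k^2$. By (D2) and (1), $|\psi_f|\le k$ and $\psi_f'$ is bounded.

Choose a probability density $q$ witnessing $f\in K$, and let $s=(1-\varepsilon)q$. If $\int p=1$ and $\int(s-p)_+\le\eta$, then $\int(p-s)_+=\varepsilon+\int(s-p)_+$, and so
$$\int Jp\ge\int Js-k^2(\varepsilon+\eta)-m^2\eta. \tag{5}$$
This bound is approached by the members $s+(\varepsilon+\eta)p_+-\eta p_-$ of $K$, where $p_+$ and $p_-$ are probability densities concentrated where $J$ is near $-k^2$ and near $m^2$, respectively. By (4), equality holds in (5) for $p=f$. This is (A).

If $Q>L$ on an open interval and $\theta\ge0$ is a test function there, the pair $(f-t(1-\varepsilon)\theta',\,q-t\theta')$ satisfies the constraints of $K$ for small $t>0$. By (4), $\int J\theta'\le0$, so $J$ is nondecreasing on the interval. The case $Q<U$ is symmetric. This proves (B).

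**The Structure of $C$:** Let $\kappa+\delta>0$. If $L(x)<U(x)$, then $J$ is monotone near $x$ by (B).

If $L(x)=U(x)$, then $\kappa=0$ and $L=Q(x)$ on $[x,x+2\delta]$. On the initial part of this interval where $Q=Q(x)$, we have $q=0$ and hence $J=-k^2$. On the rest, $Q>L$. So $J$ is nondecreasing just to the right of $x$, and likewise nonincreasing just to the left.

We may thus take $J$ right-continuous. Let $C$ be the closed set of points near which $J$ is not constant. Call $x$ a *fall* if $J(y)>J(z)$ whenever $y<x<z$ are close enough to $x$, and a *rise* if the reverse inequality holds. Call both *knots*. A point of $C$ near which $J$ is monotone is a knot. The other points of $C$ are isolated from one another, and so are countable.

*On an open interval without falls, $J$ is nondecreasing.* Indeed, wherever $J$ is locally nonincreasing it must then be locally constant. At a point with $L(x)=U(x)$ it follows that $J$ is constant just to the left, and $J(x-)\le J(x+)$ because $x$ is not a fall. Similarly, $J$ is nonincreasing on an open interval without rises.

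At a fall $x$, (B) forces $Q(x)=L(x)$. Just to the left, $J>-k^2$, so $f\le s$ a.e. Just to the right, $J<m^2$, so $f\ge s$ a.e. Hence both $F-(1-\varepsilon)Q$ and $Q-L$ have local minima at $x$. At a rise, $Q(x)=U(x)$ and the inequalities are reversed. Therefore
$$\begin{aligned}&F-(1-\varepsilon)G(\cdot-\delta)\ \text{ has a local minimum at each fall},\\ &F-(1-\varepsilon)G(\cdot+\delta)\ \text{ has a local maximum at each rise}.\end{aligned}\tag{6}$$

Define the *partner* of a knot by $x^*=x-\delta$ at a fall and $x^*=x+\delta$ at a rise. By (6), $f(x)=\gamma(x^*)$ whenever $G'(x^*)=g(x^*)$. This proves the first assertion of (ii).

*The map $x\mapsto x^*$ is strictly increasing.* Only the case of a rise $a$ followed by a fall $b$ needs proof. Since $s\ge f>0$ a.e. just to the right of $a$,
$$G(a^*)+\kappa=Q(a)<Q(b)=G(b^*)-\kappa,$$
and so $a^*<b^*$.

**The Form of $h_{k,m}$:** Let $\kappa=\delta=0$ and let $g$ be continuous. Then $s=\gamma$ and $\eta>0$. By (A), the open sets $\{f>\gamma\}$ and $\{f<\gamma\}$ are nonempty, and $f$ is an arc on each of their components. Also $f/(1-\varepsilon)$ belongs to the class defining $h_{k,m}$.

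It remains to show that $h\ge f$ for every regular $h$ with $J_h\ge-k^2$ a.e. and $J_h\ge m^2$ a.e. on $\{h<\gamma\}$. Suppose $(\alpha,\beta)$ is a component of $\{f>h\}$. Almost everywhere on it $J_h\ge J$, since either $f>\gamma$ and $J=-k^2$, or $h<\gamma$ and $J_h\ge m^2$. So $W=W[f,h]$ is nondecreasing there.

If $\beta$ is finite, then $W(\beta)\le0$. If $\beta=\infty$, then (D2) gives $|W|\le2kf\to0$. In both cases $W\le0$, and the same reasoning at $\alpha$ gives $W\ge0$. Hence $(\alpha,\beta)=\mathbb R$ and $h=tf$ for a constant $t<1$. By continuity there is an interval on which $t<\gamma/f<1$. On it $-k^2=J=J_h\ge m^2$, which is absurd. This completes (ii).

**Valleys:** Suppose $e^{\tau x}f$ has at least $N$ valleys. Its derivative has the sign of $\tau-\psi_f$. So there are intervals $A_1<B_1<\dots<A_N<B_N$, where each $A_i$ is a component of $\{\psi_f>\tau\}$ and each $B_i$ is a component of $\{\psi_f<\tau\}$.

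We claim that $J$ is not nondecreasing on $A_i=(\alpha,\beta)$. Since $\beta$ is finite and $\psi_f(\beta)=\tau$, the derivative $\psi_f'$ is negative on sets of positive measure arbitrarily near $\beta$. If $J$ were nondecreasing, (D1) would make $f\psi_f'$ negative and nondecreasing throughout $A_i$. For finite $\alpha$ this contradicts $\psi_f(\alpha)=\psi_f(\beta)$. For $\alpha=-\infty$ it contradicts $f\psi_f'\to0$. By reflection, $J$ is not nonincreasing on $B_i$.

If $\kappa+\delta>0$, it follows that $A_i$ contains a fall $a_i$ and $B_i$ contains a rise $b_i$. By (6), there are $y<a_i<z$ arbitrarily near $a_i$ with $f(y)\le\gamma(y-\delta)$ and $f(z)\ge\gamma(z-\delta)$. Then
$$e^{\tau y}\gamma(y-\delta)\ge e^{\tau y}f(y)>e^{\tau z}f(z)\ge e^{\tau z}\gamma(z-\delta). \tag{7}$$
So $e^{\tau x}g$ has a strict descent in every neighborhood of $a_i^*$. Likewise it has a strict ascent in every neighborhood of $b_i^*$. Since $a_1^*<b_1^*<a_2^*<\cdots$, it has at least $N$ valleys.

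If $\kappa=\delta=0$, choose $y<z$ in $A_i$, outside the null set in (A), with $J(y)>J(z)$. Then $f(y)\le\gamma(y)$ and $f(z)\ge\gamma(z)$, so (7) again gives a descent. The interval $B_i$ gives an ascent in the same way. This proves (iii).

**The Number of Arcs:** Assume the hypotheses of (iv), and call the $n-1$ division points *breakpoints*.

*Step 1: the case $\kappa=\delta=0$.* Let $W=W[f,\gamma]$. Each component of $\{f<\gamma\}$ is bounded, because it carries an arc of positive level. On it $W$ takes a negative value and later a positive one. By (2), the component meets $\{J_g>m^2\}$.

Similarly, each bounded component of $\{f>\gamma\}$ meets $\{J_g<-k^2\}$. So does a component $(a,\infty)$: there $\psi_f=k$ and $f/\gamma$ increases somewhere, so $\psi_g>k$ somewhere, and (D2) applies. Left half-lines are symmetric.

On a component of $\{J_g>m^2\}$ the function $W$ is strictly increasing, so $\{f<\gamma\}$ meets that component in an interval. The same is true of $\{J_g<-k^2\}$ and $\{f>\gamma\}$. The number of arcs is therefore at most the number of components of $\{J_g>m^2\}\cup\{J_g<-k^2\}$. Each bounded one contains a breakpoint, so there are at most $n+1$.

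*Step 2: gaps.* From now on let $\kappa+\delta>0$. Then $L<U$, so $C$ is the disjoint union of the closed set of falls, $C\cap\{Q=L\}$, and the closed set of rises, $C\cap\{Q=U\}$. By (6), at each knot,
$$f(x)=\gamma(x^*),\qquad \psi_f(x)\le\psi_g(x^*)\text{ at a fall},\qquad\psi_f(x)\ge\psi_g(x^*)\text{ at a rise}. \tag{8}$$

Let $a<b$ be any two falls. The ratio $f/\gamma(\cdot-\delta)$ equals $1$ at both and has nonnegative derivative at both. Unless it is constant on $[a,b]$, its derivative is negative somewhere between them. In that case (2) gives $y<z$ in $(a,b)$ with
$$J_g(y-\delta)<J(y),\qquad J_g(z-\delta)>J(z). \tag{9}$$
For two rises, the same holds with $+\delta$ and reversed inequalities.

Call the components of $\mathbb R\setminus C$ *gaps*. No gap is the whole line, since $f$ is integrable. A gap $(a,b)$ of level $c$ is of one of the following kinds.

- A *crest*: $a$ is a rise or $-\infty$, and $b$ is a fall or $+\infty$.
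- A *trough*: $a$ is a fall or $-\infty$, and $b$ is a rise or $+\infty$.
- A gap between two falls. It is *trivial* if $f=\gamma(\cdot-\delta)$ on it. Otherwise (9) gives two *witnesses* $y<z$ in $(a^*,b^*)$ with $J_g(y)<c<J_g(z)$.
- A gap between two rises. It is *trivial* if $f=\gamma(\cdot+\delta)$ on it. Otherwise it has witnesses $y<z$ in $(a^*,b^*)$ with $J_g(y)>c>J_g(z)$.

Crests and troughs count as nontrivial. Between any fall and any rise lies a crest or a trough, and only finitely many of these lie in a bounded set. It suffices to bound the number of nontrivial gaps. Indeed, on each interval left after their removal the knots are of one kind, and by (8) $f$ is the corresponding shift of $\gamma$.

*Step 3: the bound $5n+1$.* Fix one of the $n$ intervals, taken closed. By reflection we may suppose $J_g$ is nonincreasing on it. Consider the knots whose partners lie in this interval.

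No rise lies between two of these falls. Otherwise, take the nearest falls $a<b$ on either side of the rise. Then $J$ is nondecreasing and nonconstant on $(a,b)$, which is incompatible both with $f=\gamma(\cdot-\delta)$ and with (9). So these knots form at most three runs, in the order rises, falls, rises, with at most two gaps separating the runs.

The run of falls contains no nontrivial gap. A run of rises contains at most one, since two such gaps, of levels $c_1\le c_2$, would have witnesses $z_1<y_2$ with $J_g(z_1)<c_1\le c_2<J_g(y_2)$.

Each of the $n$ intervals thus accounts for at most four nontrivial gaps. At most $n-1$ bounded gaps have a breakpoint in $(a^*,b^*)$, and at most two gaps are unbounded. The total is at most $5n+1$.

*Step 4: witnesses for crests and troughs.* Let $\delta=0$ or let $g$ be unimodal. We claim that a crest of level $c$ has a witness $y\in[a^*,b^*]$ with $J_g(y)\ge c$, and that a trough has one with $J_g(y)\le c$. Here infinite endpoints are their own partners, and $y$ is finite. Suppose instead that $J_g<c$ throughout for a crest, or $J_g>c$ throughout for a trough.

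First let the gap be $(a,\infty)$, so that $\psi_f=\lambda>0$ and $c=-\lambda^2$. For a trough, (8) and (1) give $\psi_g>\lambda$ just after $a^*$, contrary to (D2). For a crest, $\psi_g(a^*)\le\lambda$ and $2\psi_g'<\psi_g^2-\lambda^2$. Then $\psi_g$ is eventually negative, contrary to the integrability of $g$. Left half-lines are symmetric.

Next let the gap be bounded, with $\delta=0$ or $c\ge0$. For a crest, apply (2) to $f$ and $\gamma(\cdot+\delta)$ on $[a,b-2\delta]$. With (8), this gives
$$\psi_f(b)\le\psi_g(b-\delta)<\psi_f(b-2\delta).$$
For a trough, apply (2) to $f$ and $\gamma(\cdot-\delta)$ on $[a,b]$, which gives
$$\psi_g(b+\delta)\le\psi_f(b)<\psi_g(b-\delta).$$
Both are impossible if $\delta=0$. They are also impossible if $c\ge0$, since by (1) $\psi_f$ is then nondecreasing in the first case, and $\psi_g$ in the second.

There remains a bounded gap with $c<0$ and $g$ unimodal. By (iii), $f$ is unimodal. A zero of $\psi_f$ in $(a,b)$ would be a strict local minimum of $f$, by (1). So after a reflection we may assume $\psi_f>0$ on $(a,b)$, and then (1) gives $\psi_f(a)>0$.

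It follows that $\psi_g\ge0$ on $[a^*,b^*]$. For a trough, this is because $\psi_g(a^*)\ge\psi_f(a)>0$ and $g$ is unimodal. For a crest, it is because $\psi_g(b^*)\ge\psi_f(b)\ge0$ and $\psi_g'<0$ at every zero of $\psi_g$ in the interval. Now (1) and (8) give
$$\int_{a^*}^{b^*}(J_g-c)\gamma'=D(b)-D(a),\qquad D(x)=f(x)\big[\psi_f(x)^2-\psi_g(x^*)^2\big].$$
Here $D\ge0$ at the rise and $D\le0$ at the fall, while $\gamma'\le0$ and $\gamma(b^*)<\gamma(a^*)$. For a crest the left side is positive and the right side is not. For a trough the left side is negative and the right side is not. This proves the claim.

*Step 5: the bound $n+1$.* Take any $N$ nontrivial gaps, add all crests and troughs between them, and list the gaps from left to right. Between two consecutive members the knots are of one kind.

If these knots are falls, the level strictly decreases from the first member to the second. At the last witness of the first member, $J_g$ is at least that member's level. At the first witness of the second member, $J_g$ is at most that member's level. So $J_g$ strictly decreases from one witness to the next. For rises it strictly increases.

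The values of $J_g$ at the successive witnesses therefore go alternately strictly up and strictly down. There are at least $N-1$ such steps, so $N-1\le n$. This proves (iv).

**Least-Informative:** To finish (i), let $f$ be any regular probability density satisfying (A) and (B). Write $\psi=\psi_f$ and $J=J_f$. By (D2) and (1), $\psi$ is bounded and Lipschitz.

Let $F_1\in\mathcal P$ have density $p$, and let the probability density $q_1$, with distribution function $Q_1$, witness $p\in K$. On a component of $\{Q_1>Q\}$ we have $Q<U$, so over that component
$$\int J(q_1-q)=-\int(Q_1-Q)\,dJ\ge0 .$$
The same inequality holds on components of $\{Q_1<Q\}$, and $q_1=q$ a.e. on $\{Q_1=Q\}$. Thus $\int Jq_1\ge\int Jq$.

Inequality (5) holds for the pair $(p,q_1)$, and by (A) it is an equality for $(f,q)$. Hence
$$\int(2\psi'-\psi^2)\,p\ge\int Jf=I(f).$$
If $I(p)<\infty$, the left side equals $\int(2\psi\psi_p-\psi^2)p$, which is at most $I(p)$. So $f$ is least informative. For every such $p$, whether or not $I(p)$ is finite,
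$$2\int\psi'p\ge I(f)+\int\psi^2p\ge2\Big(I(f)\int\psi^2p\Big)^{1/2},$$
which is the variance bound. The theorem is proved. ∎

**Convergence as $\eta\downarrow0$:** We now prove Corollary 1, beginning with its parenthetical assertion. On a grid of mesh $t$, assign to each node the supremum of $\sqrt g$ over the two adjacent cells, and interpolate linearly. If $g$ is continuous with monotone tails, this gives a majorant $v\in H^1$ of $\sqrt g$, and $\int v^2\to1$ as $t\to0$. For small $t$, adding a positive multiple of a normal density to $(1-\varepsilon)v^2$ gives the required member of $\mathcal P$.

The existence and uniqueness argument used $\eta+\kappa>0$ only to produce $p_1$. It therefore gives a unique minimizer $f>0$ over $\bar{\mathcal P}$. Let $f_\eta$ be the minimizer for radius $\eta>0$. Then $I(f_\eta)\le I(f)$, and every weak limit as $\eta\downarrow0$ lies in $\bar{\mathcal P}$. The same compactness argument shows that $f_\eta\to f$ locally uniformly.

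Valleys are defined by strict inequalities, so (iii) passes to the limit. For (iv), choose a subsequence along which the pattern of pieces is fixed and their endpoints converge in $[-\infty,\infty]$. An arc $u^2$ has level $-4\int u\theta''/\int u\theta$ for any nonzero test function $\theta\ge0$ on its interval. Hence a positive, locally uniform limit of arcs is an arc, and (iv) follows.

Finally, let $\delta=0$, $\varepsilon>0$ and $g$ be continuous. On compact subintervals of the nonempty set $\{f>\gamma\}$, the density $f_\eta$ is eventually an arc of level $-k_\eta^2$. So $k_\eta$ tends to a finite limit $k$. Then $u=\sqrt f$ satisfies $4u''\le k^2u$ in distributions, with equality on $\{f>\gamma\}$. Also $k>0$, because $u$ is not concave.

We use a change of variable familiar from optimal stopping (Dayanik and Karatzas, 2003). As a function of $t=e^{kx}$, the product $e^{kx/2}u(x)$ is positive and concave on $(0,\infty)$. It is therefore the infimum of the lines $A+Bt$ above it with $A,B>0$. Equivalently, $f$ is the infimum of its majorants of the form $b\cosh^2[k(x-a)/2]$.

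Any function $v^2$ of this form, with $v>0$, that majorizes $\gamma$ also majorizes $f$. Otherwise $u-v$ would have a positive maximum. At that point $f>\gamma$, so $4(u-v)''=k^2(u-v)>0$, which is impossible. Hence $f=(1-\varepsilon)h_k$. ∎

## References

[S] The source paper, on least informative distributions in $\varepsilon$-contamination neighborhoods of densities that need not be log-concave. (Title and authors are omitted from the copy consulted.)

Collins, J. R. and Wiens, D. P. (1985). Minimax variance M-estimators in $\varepsilon$-contamination models. *Ann. Statist.* 13, 1078–1096.

Collins, J. R. and Wiens, D. P. (1989). Minimax properties of M-, R- and L-estimators of location in Lévy neighbourhoods. *Ann. Statist.* 17, 327–336.

Davies, P. L. and Kovac, A. (2004). Densities, spectral densities and modality. *Ann. Statist.* 32, 1093–1136.

Dayanik, S. and Karatzas, I. (2003). On the optimal stopping problem for one-dimensional diffusions. *Stochastic Process. Appl.* 107, 173–212.

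Huber, P. J. (1964). Robust estimation of a location parameter. *Ann. Math. Statist.* 35, 73–101.

Huber, P. J. (1974). Fisher information and spline interpolation. *Ann. Statist.* 2, 1029–1033.

Huber, P. J. (1981). *Robust Statistics.* Wiley, New York.

Rieder, H. (1977). Least favorable pairs for special capacities. *Ann. Statist.* 5, 909–921.

Sacks, J. and Ylvisaker, D. (1972). A note on Huber's robust estimation of a location parameter. *Ann. Math. Statist.* 43, 1068–1075.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36, 423–439.

Wiens, D. P. (1986). Minimax variance M-estimators of location in Kolmogorov neighbourhoods. *Ann. Statist.* 14, 724–732.
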